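# Coupled generation on a budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A sentence with a prescribed label can be generated directly, from a conditional language model, or indirectly, from an unconditional language model and a classifier of prefixes. Either way, errors accumulate from word to word. We ask how much of this error can be removed by evaluating the fitted models more often, and whether the answer is the same for the two generators. Let $S_b$ and $S_{\rm f}$ be the excess cross-entropies of the classifier and of the direct model, summed over the $T$ positions, and let $D$ be the dictionary size. Suppose that complete sentences are scored correctly and that we may spend $W$ times the cost of ordinary indirect generation. As $W\to\infty$, the minimax total variation error is, to first order,
$$\min\Big\{1,\ \frac{S_b}{\Psi(W)},\ \frac{S_{\rm f}}{\log (DW)}\Big\},\qquad \Psi(W)=\sum_{j\ge0}(\log W-j\log D)_+ .$$
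This holds uniformly in $D$ and in $T\ge 1+4\log_D W$. For fixed $D$, $\Psi(W)\sim\log^2W/(2\log D)$. Hence, at a fixed excess loss per word, repairing the indirect generator costs $\exp(\Theta(\sqrt T))$ evaluations, against $\exp(\Theta(T))$ for the direct one. The bound is attained by a coupled generator that combines backtracking with look-ahead at many depths and knows neither loss.

**Keywords:** Classifier guidance, Cross-entropy, Minimax error, Query complexity, Sentence generation.

## 1 Introduction

Dai, Shen, and Wong [4] study two ways to generate an instance $X$ given a label $Y$. Their direct generator estimates the law of $X$ given $Y$. Their indirect generator applies Bayes' rule to a classifier and a marginal model, so that unlabeled data can be used. Their coupled generator selects one of the two by validation.

The indirect generator appears in [4] in two forms. The first, their equation (1), is normalized over whole instances. Its error depends only on how well complete sentences are fitted, but its normalizer has $D^T$ terms. The second, their equation (18), is normalized one word at a time, as is FUDGE [16]. It takes only $DT$ evaluations, but it inherits the classifier's errors on every incomplete sentence. What can be achieved between these extremes? And if the same extra computation is offered to the direct generator, which of the two profits more?

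For a single proposal distribution, such as a direct generator, the answer is known up to constants. With Kullback–Leibler divergence $S$ and $N$ proposals, the sampling error is of order $S/\log N$ [1, 2]; see also [3]. For guided generation, [13] adapts the backtracking walk of [15] and obtains a cost polynomial in $T$ under uniform or average bounds on multiplicative errors, while [8] proves a nearly quadratic lower bound. In [18], the one-step errors are assumed to be uniformly $O(1/T)$. Such conditions do not follow from a small cross-entropy, although sums of logarithmic losses over prefixes are what is minimized in training [4, 16, 17]. For diffusion models, [14] controls guidance by cross-entropy under additional smoothness assumptions.

The closest result is in [7]. There, sequential Monte Carlo with $N$ particles has total variation error at most $T(MC_{\rm act}/N)^{1/2}+\sum_t{\rm Cov}_{M,t}$ for any $M\ge1$. The constant $C_{\rm act}$ bounds the one-word likelihood ratios, and ${\rm Cov}_{M,t}$ is the probability that a true prefix of length $t$ is underweighted by a factor of at least $M$. Under a cross-entropy constraint this gives order $S_b/\log N$ once $N$ is polynomially larger than $T^2C_{\rm act}$, the same rate as for a direct generator.

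We show that the optimal rate for the indirect generator has a squared logarithm, and we find its constant. The upper bound assumes no bound on likelihood ratios, and its cost per word does not depend on $T$. It does use the next-word probabilities, which are available in [4], whereas [7] needs only samples from them. The lower bound covers every adaptive algorithm with access to both generators.

Section 2 sets up the budget and constructs the generator. Section 3 states the upper bound and the minimax theorem. Section 4 describes the least favorable example and the consequences for long sentences. All proofs are in the Appendix.

## 2 Methods

A sentence is a vector $X=X_{1:T}\in\mathcal D^T$, where $|\mathcal D|=D\ge2$. The label $Y$ may be discrete or continuous, with densities taken relative to a measure $\nu$. For a prefix $v$, we write $p(v)$, $p(v,y)$, and $p(y|v)$ for its true probability, its joint density with the label, and the conditional density of the label.

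Three fitted models are given: a language model $\widehat p(v)$, a prefix classifier $\widehat p(y|v)$, and a direct model $\widehat f(x|y)$. Define
$$\ell_t=\log\frac{p(Y|X_{1:t})}{\widehat p(Y|X_{1:t})},\qquad \ell_{\rm f}=\log\frac{p(X|Y)}{\widehat f(X|Y)},$$
$$S_b=\sum_{t=1}^T\mathbb E\,\ell_t,\qquad S_m=\mathbb E\log\frac{p(X)}{\widehat p(X)},\qquad S_{\rm f}=\mathbb E\,\ell_{\rm f}.$$
After division by $T$, these are the population excess losses for the training criteria (14), (17), and (22) of [4].

The error of a generator with output law $g(\cdot|y)$ is the distance of [4, Section 3],
$$d^2(g,p)=\mathbb E\,h^2\big(g(\cdot|Y),p(\cdot|Y)\big),\qquad h^2(P,Q)=\sum_x\big(P(x)^{1/2}-Q(x)^{1/2}\big)^2 .$$
We also use ${\rm TV}(g,p)$, the total variation distance averaged over $Y$, which satisfies $d^2/2\le{\rm TV}$. Both compare whole sentences. The per-word distance (25) of [4] is too weak for long sentences: by the chain rule, the true language model, which ignores the label, has squared per-word error at most $I(X;Y)/T$.

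**Budget.** A prefix may be *evaluated* once the prefix one word shorter has been evaluated, as in a recurrent network. The empty prefix is free. An evaluation at $v$ returns the classifier at $v$ and the next-word probabilities of both language models, for all labels. A generator has *overhead* $W$ if, given $y$, it always makes at most $WDT$ evaluations. It has no other access to the models.

**Indirect generator.** Fix $y$ and put $\gamma(v)=\widehat p(v)\widehat p(y|v)$. A *scheme* is a pair of integers $(k,r)$ with $1\le r\le k$. Its block ends are $T$ and the lengths $1\le t<T$ with $t\equiv r \pmod k$. Its *nodes* are the empty prefix $\varnothing$, called the root, and the prefixes whose lengths are block ends. The children of a node are its extensions to the next block end. A node is *interior* if it is neither the root nor a sentence.

Let $m(x)=\gamma(x)$ for a sentence. For any other node $v$, let $m(v)$ be the sum of $\gamma$ over its children. The block sampler moves from $v$ to a child $v'$ with probability $\gamma(v')/m(v)$, where $0/0=0$. Let $q(v)$ be the probability that it reaches $v$, and put $w(v)=m(v)/q(v)$ when $q(v)>0$. Then
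$$\gamma(v')=w(v)\,q(v')\quad\text{for every child $v'$ of $v$.}\tag{1}$$
The scheme $(1,1)$ samples from equation (18) of [4] and has overhead one.

If the models are exact, $w$ is constant. We therefore pause only where $w$ has changed. The root is a *checkpoint*. Along a path with $q>0$, the checkpoint following $u$ is the first later node $v$ such that $v$ is a sentence or $w(v)\notin(w(u)/2,\,2w(u))$.

**Coupled generator.** Choose $B$ with $(1+\log_2W)^2\le B<W^{1/8}$, where $W>1$. This forces $B\ge3$. Set
$$W_0=W/B^8,\qquad N=DW/B^6,\qquad\lambda=1/(NB^3).$$
We use all schemes with $D^k\le N$. There are at most $B$ of them.

The generator is a random walk. Its states are the root, the sentences with $\gamma>0$, and the interior checkpoints with $w>0$. Each scheme has its own copy of its interior checkpoints, while the root and the sentences are shared.

**Algorithm 1 (Coupled generator with overhead $W$):**

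**Step 1 (Initialization):** Evaluate all prefixes of length at most $\log_DN$. Draw a pilot sample of $\lceil N\rceil$ sentences from $\widehat f(\cdot|y)$, and let $m_0$ be the average of $\gamma(x)/\widehat f(x|y)$ over it. Start at the root.

**Step 2 (Move):** Select one of the moves available at the current state, with probability proportional to its intensity. If its proposal is rejected, stay put.

- *Forward, in scheme $(k,r)$*, from the root or an interior checkpoint $u$ of that scheme, with intensity $D^{-k}m(u)$. Run the block sampler to the next checkpoint $v$ and accept with probability $\min\{1,w(v)/w(u)\}$.
- *Backward, in scheme $(k,r)$*, from a sentence or an interior checkpoint $v$ of that scheme, with intensity $D^{-k}m(v)$. Reject if $q(v)=0$. Otherwise go to the preceding checkpoint $u$ with probability $\min\{1,w(u)/w(v)\}$.
- *Direct*, from the root, with intensity $m_0$. Draw $x\sim\widehat f(\cdot|y)$ and accept with probability $\min\{1,\gamma(x)/(m_0\widehat f(x|y))\}$.
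- *Return*, from a sentence $x$, with intensity $\gamma(x)$. Go to the root with probability $\min\{1,m_0\widehat f(x|y)/\gamma(x)\}$.
- *Stop*, at a sentence $x$, with intensity $\lambda\gamma(x)$. Output $x$.

**Step 3 (Termination):** Repeat Step 2 until Stop is selected. Charge $2D^k$ for each block step of a forward move, $2TD^k$ for a backward move from a sentence, and $T$ for a direct move. If the total charge would exceed $WDT/2$, or if no move has positive intensity, output a fixed sentence.

Computing $m$ at a node takes at most $D+\dots+D^k\le2D^k$ evaluations, and the uncharged moves use only stored values. Step 1 takes at most $2N+\lceil N\rceil T\le WDT/2$ evaluations. Thus Algorithm 1 has overhead $W$.

Several ingredients are borrowed. Backtracking comes from [15, 13] and block sampling from [6, 11], with a related trade of computation for accuracy in [12]. Acting only when a weight leaves a window is the device of [9]. The analysis uses electrical networks [10] and a path argument as in [5]. The new step is to join all block lengths and offsets in one network, with intensities inversely proportional to their costs.

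The next lemma describes the walk. For fixed $y$ and pilot sample, and with the budget ignored, let $\phi(v)$ be the probability that the walk started at $v$ visits the root before stopping. Put $\phi(x)=0$ when $\gamma(x)=0$, and let $Z=\sum_x\gamma(x)\phi(x)$, the sum being over sentences. Join consecutive checkpoints $u,v$ of each scheme by an edge, and join the root to each sentence $x$ by a further edge. Give these edges the conductances
$$C(u,v)=D^{-k}q(v)\min\{w(u),w(v)\},\qquad C(\varnothing,x)=\min\{\gamma(x),m_0\widehat f(x|y)\},\tag{2}$$
respectively. Parallel edges are kept distinct.

**Lemma 1.** *We have $\sum_{\rm edges}C(u,v)(\phi(u)-\phi(v))^2\le\lambda Z$. If $Z>0$, the walk without a budget outputs $x$ with probability $\gamma(x)\phi(x)/Z$, and a given move of intensity $a$ at a given state is selected at most $a/(\lambda Z)$ times in expectation.*

## 3 Theory

Throughout, $c,c_0,c_1,\dots$ are positive absolute constants, and $c$ may change from line to line. Let $\eta$ be the Hellinger distance between the joint densities $p(x,y)$ and $\widehat p(x)\widehat p(y|x)$ on complete sentences. By the triangle inequality, $\eta$ is at most the sum of the two estimation errors controlled in Theorem 1 of [4].

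Recall that $\Psi(W)=\sum_{j\ge0}(\log W-j\log D)_+$. Define two events for a true pair $(X,Y)$:

- $F_{\rm f}$ is the event that $\ell_{\rm f}>1+\log(DW_0)$.
- $F_b$ is the event that, for every integer $j\ge0$ with $D^j<W_0$, more than $j$ of $\ell_1,\dots,\ell_{T-1}$ exceed $1+\log(W_0/D^j)$.

**Theorem 1 (Coupled generator).** *For every $T$, $D$, true distribution, and fitted models, the output law $g$ of Algorithm 1 satisfies*
$$d(g,p)\le\sqrt2\,\eta+\big(2P(F_b\cap F_{\rm f})\big)^{1/2}+c_1\Big(\frac{1+S_b+S_m}{B}\Big)^{1/2},$$
*and also $d(g,p)\le\sqrt2\,\eta+(2P(F_{\rm f}))^{1/2}+c_1B^{-1/2}$. Moreover,*
$$P(F_b)\le\frac{S_b}{\Psi(W_0)},\qquad P(F_{\rm f})\le\frac{S_{\rm f}}{\log(DW_0)}.\tag{3}$$

The first term is statistical and remains even with unlimited computation. The second is the price of the budget. A sentence contributes to it only if both generators fail on that sentence, and no validation sample is needed to choose between them.

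The event $F_b$ explains the squared logarithm. One error of the classifier, however large, can be skipped by blocks of length two. More generally, $j$ errors can be skipped by blocks of length $j+1$, and enough budget then remains to backtrack through all errors smaller than $\log(W_0/D^j)$. To hide a sentence, the classifier must therefore make a whole staircase of errors, whose total is $\Psi(W_0)$. The direct model needs only one error of size $\log(DW_0)$.

To show that this is optimal, we isolate the price of the budget. For $s_b,s_{\rm f}\in[0,\infty]$, let $\mathcal P(s_b,s_{\rm f})$ consist of all true distributions and fitted models, with nonnegative integer labels, such that
$$\eta=0,\qquad S_b\le s_b,\qquad S_{\rm f}\le s_{\rm f}.$$
Here $S_m=0$, and the globally normalized indirect generator is exact. Define
$$R_H=\inf\ \sup_{\mathcal P(s_b,s_{\rm f})}\tfrac12d^2(g,p),\qquad R_{\rm TV}=\inf\ \sup_{\mathcal P(s_b,s_{\rm f})}{\rm TV}(g,p),$$
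where the infima are over all randomized adaptive generators with overhead $W$.

**Theorem 2 (Minimax error).** *Let $W\ge c_2$, $T\ge1+4\log_DW$, and $\epsilon=(\log W)^{-1/2}$. Put*
$$\Delta=\min\Big\{1,\frac{s_b}{\Psi(W)},\frac{s_{\rm f}}{\log(DW)}\Big\}.$$
*Then*
$$(1-c_3\epsilon)\Delta\le R_H\le R_{\rm TV}\le(1+c_3\epsilon)\Delta+c_3\exp\big(-\tfrac12\sqrt{\log W}\big).$$
*The upper bound is attained by Algorithm 1 with $B=\exp(\sqrt{\log W})$, simultaneously for all $s_b$ and $s_{\rm f}$.*

For a fixed dictionary and fixed positive losses, the optimal errors of the two generators are thus asymptotic to $2s_b\log D/\log^2W$ and $s_{\rm f}/\log W$. Their worst-case ranking depends on the budget. At equal losses, the indirect term is the smaller one exactly when $W>D^2$. To first order, no combination of the two improves on the better one in the worst case.

**Remarks:** Some condition on $T$ is necessary, since all sentences can be enumerated when $D^{T-1}\le W$. The theorem concerns large budgets. The powers of $B$ have not been optimized, and we make no claim that Algorithm 1 is practical as written. The lower bound treats the models as black boxes and uses more label values than evaluations. It therefore concerns rich labels, such as vectors of many binary attributes. With only a few topics, rejection sampling from the language model is already cheap on average.

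## 4 Generation of long sentences

**Theoretical example.** In the least favorable case, the label names a prefix of the sentence, and the classifier learns the name only on reading that prefix. Take $B=\exp(\sqrt{\log W})$ and $\delta\in(0,1)$, and set
$$M=\lceil T/2\rceil,\qquad W_1=\lceil WB\rceil,\qquad K=MDW_1.$$
Give every prefix $v$ of length $|v|>T-M$ a mark $\xi(v)\in\{1,\dots,K\}$. Let $X$ be uniform on $\mathcal D^T$, and let $\tau$ be independent and uniform on $\{T-M+1,\dots,T\}$. Independently, set $Y=\xi(X_{1:\tau})$ with probability $\delta$ and $Y=0$ otherwise.

Both fitted language models are uniform. Let $n(v,y)$ count the prefixes of $v$, including $v$, that have mark $y$, and put $M_t=\min(M,T-t)$. The classifier is
$$\widehat p(0|v)=1-\delta,\qquad\widehat p(y|v)=\frac\delta M\Big(n(v,y)+\frac{M_{|v|}}K\Big),\quad1\le y\le K.\tag{4}$$
It is exact on complete sentences, so $\eta=0$. Spreading $\tau$ over $M$ positions makes the search $M$ times longer without increasing $S_b$ to first order. This is why Theorem 2 depends on the cost per word and not on the total cost.

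Now hold the excess loss per word at a fixed level $\kappa>0$, as under a persistent approximation error. For $\alpha\in(0,1)$, let $W_b(T)$ be the infimum of the overheads at which $R_{\rm TV}\le\alpha$ over $\mathcal P(\kappa T,\infty)$. Define $W_{\rm f}(T)$ in the same way over $\mathcal P(\infty,\kappa T)$.

**Corollary 1 (Cost of repair).** *Fix $D$, $\kappa$, and $\alpha$. As $T\to\infty$,*
$$\log W_b(T)\sim\Big(\frac{2\kappa T\log D}{\alpha}\Big)^{1/2}.$$
*If $\kappa<\alpha\log D/4$, then $\log W_{\rm f}(T)\sim\kappa T/\alpha$.*

The indirect generator thus has a computational advantage, separate from its use of unlabeled data. This advantage cannot be deduced from per-word Hellinger bounds of the kind proved in [4].

**Corollary 2 (Hellinger accuracy).** *In the class $\mathcal P(\infty,\infty)$, impose only that $\sum_t\mathbb E\,h^2\big(p(\cdot|X_{1:t}),\widehat p(\cdot|X_{1:t})\big)\le\kappa T$ for the classifier. Under the conditions of Theorem 2, every generator with overhead $W$ has, for some member of this class,*
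$$d^2(g,p)\ge\frac1{20}\min\Big\{1,\frac{\kappa T}{1+\log_DW}\Big\}.$$

Under this weaker assumption, with $D$ and $\kappa$ fixed, no overhead $\exp(o(T))$ makes the worst-case error tend to zero.

## Appendix

Let $\psi(z)=z-1+e^{-z}$. Then $\psi(z)\ge(z-1)_+$, and $\psi(z)\ge\psi(\beta)>0$ whenever $|z|\ge\beta>0$. If $\mathbb Ee^{-\ell}\le1$, then $\mathbb E\psi(\ell)\le\mathbb E\ell$. This applies to each $\ell_t$ and to $\ell_{\rm f}$.

For $W>1$ we also have
$$\log W\le\Psi(W)\le(1+\log_2W)\log W,\qquad\Psi(W)/\log^2W\ \text{ is nonincreasing}.\tag{5}$$
For the last claim, the derivative of $\Psi$ with respect to $\log W$ is almost everywhere the number $n$ of its positive terms. These form an arithmetic progression starting at $\log W$, so $\Psi(W)\ge(n/2)\log W$.

**Proof of Lemma 1.** For either direction of an edge, the intensity of the corresponding move times the probability that it crosses the edge equals the conductance (2). Hence the walk is reversible with respect to the total intensity $A(v)$.

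At every state $v\ne\varnothing$, conditioning on the first move gives
$$\sum_{\text{edges }\{u,v\}}C(u,v)\big(\phi(v)-\phi(u)\big)=-\lambda\gamma(v)\phi(v)\mathbf 1\{v\text{ is a sentence}\}.$$
Multiply by $\phi(v)-1$, which vanishes at the root, and sum over $v$. This gives
$$\sum_{\rm edges}C(u,v)(\phi(u)-\phi(v))^2=\lambda\sum_x\gamma(x)\phi(x)(1-\phi(x))\le\lambda Z.$$

If $Z>0$, the root is connected to a sentence, so the walk stops almost surely. Let $G(u,v)$ be the expected number of visits to $v$ starting from $u$. Reversibility and the strong Markov property give
$$\frac{G(\varnothing,v)}{A(v)}=\frac{G(v,\varnothing)}{A(\varnothing)}=\phi(v)\,G_0,\qquad G_0=\frac{G(\varnothing,\varnothing)}{A(\varnothing)}.$$
So a move of intensity $a$ at $v$ is selected $a\phi(v)G_0$ times in expectation. Stop is selected exactly once, whence $G_0=1/(\lambda Z)$. This proves both remaining claims. □

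**Proof of Theorem 1.** For a function $H$ of $y$ and the pilot sample, write $\langle H\rangle=\int_{p(y)>0}\mathbb E_{\rm pilot}H\,d\nu(y)$. Put
$$\rho(x)=\min\{p(x,y),\gamma(x)\},\qquad Z_t=\sum_{|v|=t}\gamma(v).$$
Then $\langle Z_t\rangle\le1$ and $\langle m_0\rangle\le1$. Let $\mathcal A$ be the event that $Z\ge p(y)/B$, and define
$$I_1=\Big\langle\sum_x\rho(x)(1-\phi(x))^2\Big\rangle,\qquad I_2=\big\langle p(y)\mathbf 1_{\mathcal A}\,P(\text{charge exceeds }WDT/2\mid y,\text{pilot})\big\rangle .$$

*Reduction to $I_1$ and $I_2$.* On $\mathcal A$, let $g_0=\gamma\phi/Z$. Off $\mathcal A$, let $g_0$ be the actual output law given the pilot sample. In both cases,
$$p(y)\,h^2\big(g_0,p(\cdot|y)\big)\le2\sum_x\Big(\sqrt{p(x,y)}-\mathbf 1_{\mathcal A}\sqrt{\gamma(x)\phi(x)}\Big)^2.$$
Off $\mathcal A$ this says that $h^2\le2$. On $\mathcal A$, put $a=1-h^2/2\in[0,1]$. The sum then equals $p(y)+Z-2a\sqrt{p(y)Z}$, which is at least $p(y)(1-a^2)\ge p(y)(1-a)$.

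Treating $\gamma\le p$ and $\gamma>p$ separately gives the pointwise bound
$$|\sqrt p-\sqrt{\gamma\phi}|\le|\sqrt p-\sqrt\gamma|+\sqrt\rho\,(1-\phi).$$
Also $\langle Z\mathbf 1_{\mathcal A^c}\rangle\le1/B$. On $\mathcal A$, Lemma 1 shows that the total variation distance between $g_0$ and the actual output law is at most the probability of exceeding the budget. Convexity of $h^2$ and the triangle inequality now yield
$$d(g,p)\le\sqrt2\,\big(\eta+I_1^{1/2}+B^{-1/2}+I_2^{1/2}\big).\tag{6}$$

*The budget.* By Lemma 1, the expected total charge on $\mathcal A$ is at most $\Gamma/(\lambda Z)$. Here $\Gamma$ is the sum, over all states and moves, of intensity times expected charge.

Fix a scheme and a node $v$ that is not a sentence and has $q(v)m(v)>0$. Let $u$ be the last checkpoint at or before $v$. Only forward moves from $u$ take a block step out of $v$, and they do so with probability $q(v)/q(u)$. Since $w(u)\le2w(v)$, this step contributes
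$$D^{-k}m(u)\,\frac{q(v)}{q(u)}\,2D^k=2w(u)q(v)\le4m(v)$$
to $\Gamma$. The sum over $v$ is at most $4\sum_tZ_t$. Backward moves from sentences contribute $2TZ_T$ per scheme, and direct moves contribute $Tm_0$. Thus $\langle\Gamma\rangle\le7BT$, and Markov's inequality gives
$$I_2\le\frac{2B\langle\Gamma\rangle}{\lambda WDT}\le\frac{14}B.\tag{7}$$

*Covered sentences.* A sentence $x$ with $\rho(x)>0$ is *covered by scheme $(k,r)$* if

(a) $p(v,y)\le ND^{-k}\gamma(v)$ at each of its interior nodes $v$, and

(b) it has at most $B^2$ interior checkpoints.

Condition (a) implies $q(x)>0$, so its checkpoints are defined and are states of the walk. The sentence is *covered directly* if $p(x,y)\le Nm_0\widehat f(x|y)$.

Fix a scheme, and let $\theta(v)$ be the $\rho$-mass of the sentences that it covers and that extend $v$. Then $\theta(v)\le ND^{-k}\gamma(v)$ at every node other than the root. For interior nodes this follows from (a), and for sentences from $\rho\le\gamma$ and $D^k\le N$. Summing over children gives $\theta(v)\le ND^{-k}m(v)$ as well.

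If $u,v$ are consecutive checkpoints, the parent of $v$ has weight at most $2w(u)$. Hence $\gamma(v)\le2w(u)q(v)$ by (1), and
$$C(u,v)\ge D^{-k}\min\{\gamma(v)/2,\ m(v)\}\ge\theta(v)/(2N).$$
A sentence covered by the scheme is joined to the root by at most $2B^2$ of its edges. By the Cauchy–Schwarz inequality, $(1-\phi(x))^2$ is at most $2B^2$ times the sum of $(\phi(u)-\phi(v))^2$ over those edges. A directly covered sentence satisfies $\rho(x)\le NC(\varnothing,x)$ for its direct edge.

Different schemes use different edges, and none uses a direct edge. Summing and applying Lemma 1, we obtain
$$\Big\langle\sum_{x\text{ covered}}\rho(x)(1-\phi(x))^2\Big\rangle\le4NB^2\lambda\langle Z\rangle\le\frac4B.\tag{8}$$
Thus $I_1\le I_3+4/B$, where $I_3=\langle\rho(\text{uncovered sentences})\rangle$.

*Coverage by the direct model.* Let $\mathcal H=\{x:p(x|y)\le(N/B)\widehat f(x|y)\}$. Since $N/B\ge eDW_0$, every pair outside $F_{\rm f}$ has $x\in\mathcal H$. If $m_0\ge p(y)/B$, every sentence of $\mathcal H$ with $\rho>0$ is covered directly.

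The average $m_0$ dominates the pilot average of $\rho\mathbf 1_{\mathcal H}/\widehat f$. The terms of the latter have mean $\rho(\mathcal H)$ and lie in $[0,Np(y)/B]$, so its variance is at most $\rho(\mathcal H)p(y)/B$. It follows that
$$\rho(\mathcal H)\,P\big(m_0<p(y)/B\big)\le4p(y)/B.$$
This is Chebyshev's inequality when $\rho(\mathcal H)\ge2p(y)/B$, and is trivial otherwise. The uncovered mass outside $F_{\rm f}$ is therefore at most $4/B$, and
$$I_3\le P(F_{\rm f})+4/B.\tag{9}$$

*Coverage by a scheme.* Assume $S_b+S_m<\infty$. Let $\mathcal E$ be the set of sentences having a prefix with $p(v)>B\widehat p(v)$. Summing over the shortest such prefixes gives $\langle\rho(\mathcal E)\rangle\le\widehat p(\mathcal E)\le1/B$.

Take a pair outside $F_b$ with $\rho(x)>0$ and $x\notin\mathcal E$. For some $j$ with $D^j<W_0$, at most $j$ times $t<T$ have $\ell_t>1+\log(W_0/D^j)$. Put $k=j+1$, so that $D^k\le N$. Some residue class $r$ modulo $k$ contains none of these times. At each interior node $v$ of $x$ in scheme $(k,r)$,
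$$\frac{p(v,y)}{\gamma(v)}=e^{\ell_{|v|}}\frac{p(v)}{\widehat p(v)}\le eBW_0D^{-j}\le ND^{-k}.$$
So (a) holds. By Lemma 3 below, Markov's inequality, and a union bound, (b) fails for some scheme with probability at most $c_0(S_b+S_m)/B$. Combining this with direct coverage gives
$$I_3\le P(F_b\cap F_{\rm f})+\frac{5+c_0(S_b+S_m)}B.\tag{10}$$
The two bounds on $d$ follow from (6)–(10).

Finally, on $F_b$ the $(j+1)$-th largest $\ell_t$ exceeds $1+\log(W_0/D^j)$ whenever $D^j<W_0$. Therefore $\sum_t\psi(\ell_t)\ge\Psi(W_0)$ on $F_b$. Likewise $\psi(\ell_{\rm f})\ge\log(DW_0)$ on $F_{\rm f}$. Markov's inequality gives (3). □

**Proof of Theorem 2.** Set $B=\exp(\sqrt{\log W})$, which is admissible when $c_2$ is large.

*Upper bound.* When $\eta=0$, we have $\gamma(x)=\rho(x)=p(x,y)$ and $Z\le p(y)$. On $\mathcal A$, this gives $g_0(x)\ge p(x|y)\phi(x)$, so the total variation error of $g_0$ is at most $\sum_xp(x|y)(1-\phi(x))$. Off $\mathcal A$, this sum exceeds $1-1/B$. By (7), (8), and the Cauchy–Schwarz inequality,
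$${\rm TV}(g,p)\le\Big\langle\sum_x\rho(x)(1-\phi(x))\Big\rangle+\frac{15}B\le I_3+\frac2{\sqrt B}+\frac{15}B.$$
Since $\log W_0=(1-8\epsilon)\log W$, we have $\log(DW_0)\ge(1-8\epsilon)\log(DW)$. By (5), we also have $\Psi(W_0)\ge(1-8\epsilon)^2\Psi(W)$.

If $\Delta=s_{\rm f}/\log(DW)$, apply (9) and (3). If $\Delta=s_b/\Psi(W)$, apply (10) and (3), noting that $S_b/B\le\Delta\Psi(W)/B\le\epsilon\Delta$ for large $W$. The case $\Delta=1$ is trivial.

*Lower bound.* Assume $\Delta>0$. Use the example of Section 4 with independent uniform marks. We bound its two losses and the generator's chance of success on average over $\xi$, and then fix $\xi$.

*The classifier's loss.* For $|v|=t$ and $y\ge1$,
$$p(y|v)=\frac\delta M\Big(n(v,y)+\sum_uD^{t-|u|}\mathbf 1\{\xi(u)=y\}\Big),$$
where $u$ ranges over the marked strict extensions of $v$. The weights $D^{t-|u|}$ sum to $M_t$. On $\{Y=0\}$, every $\ell_t$ vanishes.

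On $\{Y\neq0\}$, condition on $X$, $\tau$, $Y$, and the marks of the prefixes of $X_{1:t}$. This fixes the value (4). The remaining marks are independent and uniform, except that $\xi(X_{1:\tau})=Y$. If $t\ge\tau$, the conditional mean of $e^{\ell_t}$ is therefore one.

If $t<\tau$, put $U=T-\tau+1$, so that $U\le M_t$. The conditional mean of $e^{\ell_t}$ is at most
$$1+\frac{KD^{t-\tau}}{M_t}\le1+aD^{-(\tau-t-1)},\qquad a=\frac{W_1M}U.\tag{11}$$
Now $\log(1+z)\le(\log z)_++\min(z,1/z)$. Jensen's inequality and two geometric series give
$$\mathbb E_\xi S_b\le\delta\,\mathbb E\sum_{j\ge0}\log(1+aD^{-j})\le\delta\,\mathbb E\big(\Psi(a)+4\big).$$
Because $U$ is uniform on $\{1,\dots,M\}$, the variable $\log(M/U)$ is stochastically smaller than a standard exponential variable. Also $0\le\log(W_1/W)\le1+\sqrt{\log W}$. Hence $\mathbb E(\log a/\log W)^2\le1+c\epsilon$, and (5) gives
$$\mathbb E_\xi S_b\le(1+c\epsilon)\,\delta\,\Psi(W).\tag{12}$$

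*The direct loss.* Here $S_{\rm f}=\mathbb E\log(p(Y|X)/p(Y))$. Replacing the denominator by another probability mass function can only increase this expectation. Use the one with mass $1-\delta$ at zero and $\delta/K$ at each other label. Then
$$S_{\rm f}\le\delta\big(\log(DW_1)+\chi\big),\qquad\chi=\mathbb E\big(n(X,Y)-1\mid Y\ne0,\xi\big)\ge0,\tag{13}$$
and $\mathbb E_\xi\chi=(M-1)/K\le1/B$.

*The search.* Fix a generator with overhead $W$. Let it also evaluate all prefixes of its output, so that it makes at most $Q=2WDT$ evaluations. Let $\pi(\xi)$ be the probability, given $Y\ne0$, that its output has a prefix with mark $Y$.

Given $Y\neq0$, the joint law of $V=X_{1:\tau}$, $Y$, and $\xi$ can be produced as follows. Draw independently the prefix $V$, a uniform label $Y$, and uniform marks $\xi'$. Then let $\xi$ agree with $\xi'$ except that $\xi(V)=Y$. The condition on $T$ gives $D^{T-M}\ge W^2\ge W_1$, so $P(V=v)\le1/K$ for every $v$.

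Run the generator with label $Y$ on the models defined by $\xi'$. This run is independent of $V$, so it evaluates $V$ with probability at most $Q/K$. An answer at $v$ depends only on the marks of the prefixes of $v$. Each newly evaluated mark is thus uniform given the past, and the run meets a mark equal to $Y$ with probability at most $Q/K$.

If neither event occurs, the run under $\xi$ is identical and its output has no prefix marked $Y$. Consequently,
$$\mathbb E_\xi\pi(\xi)\le2Q/K\le8/B.\tag{14}$$
For $y\neq0$, the law $p(\cdot|y)$ is supported on sentences with a prefix marked $y$. The Cauchy–Schwarz and Jensen inequalities therefore give, for every $\xi$,
$$\tfrac12d^2(g,p)\ge\delta\big(1-\pi(\xi)^{1/2}\big).\tag{15}$$

*Fixing the marks.* Consider three events: $S_b$ exceeds $1+\epsilon$ times the bound in (12), $\chi>1$, and $\pi(\xi)>\epsilon^2$. By Markov's inequality, their probabilities sum to at most
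$$(1+\epsilon)^{-1}+B^{-1}+8/(B\epsilon^2),$$
which is less than one for large $W$. Choose $\xi$ outside all three. By (12) and (13), there is a constant $c_4$ such that
$$S_b\le(1+c_4\epsilon)\delta\Psi(W),\qquad S_{\rm f}\le(1+c_4\epsilon)\delta\log(DW).$$
With $\delta=\Delta/(1+c_4\epsilon)$, the example belongs to $\mathcal P(s_b,s_{\rm f})$, and (15) gives $d^2/2\ge(1-\epsilon)\delta$. □

**Proof of Corollary 1.** For fixed $D$, $\Psi(W)\sim\log^2W/(2\log D)$. In either case, let $\log W$ equal $1\pm\zeta$ times the claimed expression, with $\zeta>0$ small and fixed. The conditions of Theorem 2 hold for large $T$; for $W_{\rm f}$ this uses $\kappa<\alpha\log D/4$. The theorem shows that $R_{\rm TV}$ has a limit below $\alpha$ for the plus sign and above $\alpha$ for the minus sign. Since $R_{\rm TV}$ is nonincreasing in $W$, it remains to let $\zeta\to0$. □

**Proof of Corollary 2.** In the same example, the $t$-th expected squared Hellinger distance is $2\mathbb E(1-e^{-\ell_t/2})$. The function $1-z^{-1/2}$ is increasing and concave, and $1-(1+z)^{-1/2}\le\min(1,z)$ for $z\ge0$. By (11), the sum over $t$ has mean at most
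$$2\delta\,\mathbb E\sum_{j\ge0}\min(1,aD^{-j})\le2\delta\,(3+\mathbb E\log_Da)\le10\,\delta\,(1+\log_DW).$$
By Markov's inequality and (14), some $\xi$ makes the sum at most twice this bound and also has $\pi(\xi)\le1/4$. Take $\delta=\frac1{20}\min\{1,\kappa T/(1+\log_DW)\}$ and apply (15). □

**Lemma 2.** *If $S_b+S_m<\infty$, then every scheme satisfies $\mathbb E\log\big(p(X|Y)/q(X)\big)\le S_b+S_m$.*

**Proof of Lemma 2.** Almost surely, $\gamma>0$ on every nonempty prefix of $X$. Let $v,v'$ be consecutive nodes of $X$. The function $\bar p(y|v)=m(v)/\widehat p(v)$ is a density in $y$, and Bayes' rule gives
$$\log\frac{p(v'|v,Y)}{q(v')/q(v)}=\log\frac{p(v'|v)}{\widehat p(v'|v)}+\ell_{|v'|}-\log\frac{p(Y|v)}{\bar p(Y|v)}.$$
The last logarithm has nonnegative mean, as does every $\ell_t$. Take expectations and sum over the blocks. □

**Lemma 3.** *If $S_b+S_m<\infty$, then for every scheme, run with label $Y$, the expected number of interior checkpoints of $X$ is at most $c_0(S_b+S_m)$. Here $c_0=3/\psi(\beta)$ and $\beta=(\log2)/6$.*

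**Proof of Lemma 3.** First let $(\Lambda_i)_{i=0}^n$ be a positive supermartingale on a finite probability space, with $\Lambda_0=1$. Set $\sigma_0=0$, and let $\sigma_{j+1}$ be the first $i>\sigma_j$ with $|\log(\Lambda_i/\Lambda_{\sigma_j})|\ge\beta$, or infinity if there is none. Call the finite $\sigma_j$ with $j\ge1$ *exit times*.

Put $z_j=\log(\Lambda_{\sigma_j\wedge n}/\Lambda_{\sigma_{j+1}\wedge n})$. Optional stopping gives $\mathbb Ee^{-z_j}\le1$, so
$$\mathbb Ez_j\ge\mathbb E\psi(z_j)\ge\psi(\beta)P(\sigma_{j+1}\le n).$$
Summing over $j$ bounds the expected number of exit times by $\mathbb E(-\log\Lambda_n)/\psi(\beta)$. Moreover, if $i<i'$ and $|\log(\Lambda_{i'}/\Lambda_i)|\ge2\beta$, then $(i,i']$ contains an exit time.

Let $\varnothing=v_0,\dots,v_n=X$ be the nodes of $X$. Apply the bound to $\Lambda_i=\widehat p(v_i)/p(v_i)$ under the law of $X$, and to $\Lambda_i'=q(v_i)/p(v_i|Y)$ conditionally on $Y$. Their expected numbers of exit times are at most $S_m/\psi(\beta)$ and, by Lemma 2, $(S_b+S_m)/\psi(\beta)$. By (1),
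$$w(v_{i-1})=p(Y)\,e^{-\ell_{|v_i|}}\,\Lambda_i/\Lambda_i',\qquad1\le i\le n.$$

Suppose $v_{i-1}$ and $v_{i'-1}$ are consecutive checkpoints, the latter interior. Their values of $\log w$ differ by at least $6\beta$. Hence either $(i,i']$ contains an exit time of $\Lambda$ or $\Lambda'$, or one of $|\ell_{|v_i|}|$ and $|\ell_{|v_{i'}|}|$ is at least $\beta$.

These intervals are disjoint, and each index is an endpoint of at most two of them. The expected number of $t$ with $|\ell_t|\ge\beta$ is at most $S_b/\psi(\beta)$. The expected number of interior checkpoints is therefore at most $(3S_b+2S_m)/\psi(\beta)$. □
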